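\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\title{DSPG Without Differentiability:\\ Which Objectives It Solves, and How Accurately}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Networked agents often have to minimize costs that can be sampled but are not differentiable. DSPG is an asynchronous, delay-tolerant algorithm for sampled costs, based on Bernoulli perturbations of a constant size $c$. Its convergence theorem rests on a Taylor expansion and does not apply at a kink. We extend the theorem to non-differentiable objectives without changing the algorithm, and we characterize the convex terms that such an extension can admit. We call these terms \emph{faithful}. They include $\ell_1$, total variation and capacity penalties, group norms and transport costs, but not the maximum of three variables. For a convex piecewise affine term, faithfulness is decided by finitely many linear programs, and there is a dichotomy. If the term is faithful, then on strongly monotone problems DSPG is stable and its asymptotic error is $O(c)$, which is the optimal order. If it is not, then the term is part of a strongly convex problem, all of whose other terms are faithful, on which the error does not tend to zero with $c$. We close with an application to consensus.
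\end{abstract}

\section{INTRODUCTION}

In power grids, sensor networks and robot teams, each agent controls a small part of a joint decision and hears about the rest over unreliable links. The costs that couple the agents are frequently non-differentiable. Examples are a charge for exceeding a shared capacity, a penalty for disagreeing with a neighbor, and a regularizer that promotes sparsity. Such terms are designed to place the solution on a kink, so an analysis cannot treat the kinks as negligible.

Ramaswamy \cite{dspg} introduced the DSPG algorithm for multi-agent problems in which the costs can only be sampled. Theorem~1 of \cite{dspg} states that its iterates, if bounded, approach a neighborhood of the solution that is small when the sensitivity parameter $c$ is small. Non-differentiable costs are one of the motivations of that paper. However, its stability hypothesis is phrased with partial derivatives, and its bias estimate comes from Taylor's theorem. In this paper we determine how far the theorem extends beyond differentiable costs.

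\subsection{SPSA and Non-Differentiable Objectives}

DSPG descends from Spall's SPSA \cite{spall}, which estimates a gradient from two samples taken along a random sign vector. Ramaswamy and Bhatnagar \cite{spsac} showed that the size of this perturbation may be held constant when the objective is smooth. Later work has greatly improved the treatment of the network. Redder, Ramaswamy and Karl \cite{rrk22,rrk23} reduced the requirement on the delays to a moment of any positive order and proved stability. Yu, Wan and Sutton \cite{yws} proved stability under local clocks and general noise. Recursions with a non-vanishing bias are studied in \cite{rbq,psm}, and sampled costs in smooth asynchronous games in \cite{wang}. To locate the limit with these results, one has to know that the mean update is close to a gradient or a subgradient. For Bernoulli perturbations at a kink, that is the point in question.

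The usual approach to non-differentiable costs is to use other perturbations, for which the mean update is the gradient of a smoothed cost \cite{enw,ns}; see \cite{ss} for a decentralized method of this kind. Under strong convexity, a comparison of function values then places the minimizer of the smoothed cost within $O(\sqrt c)$ of the solution. The mean update of DSPG is in general not a gradient, so this theory does not cover it. The closest work on SPSA itself is by He, Fu and Marcus \cite{hfm}, who consider the centralized algorithm with a convex objective and vanishing perturbations. We shall see that convexity is not enough when $c$ is held constant, however small it is.

\subsection{Our Contributions}

\emph{We prove convergence of the unmodified DSPG algorithm on non-differentiable objectives, and we identify the convex terms for which this is possible.} The results are as follows.
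\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} extends the theorem of \cite{dspg} to locally Lipschitz costs whose shared terms are \emph{faithful} (Definition~\ref{def:faithful}). Propositions~\ref{prop:examples}--\ref{prop:class} give large families of faithful functions, a finite test for convex piecewise affine functions, and complete classifications of convex ridge sums and of convex Lov\'asz extensions.
\item[(b)] For strongly monotone problems, Theorem~\ref{thm:radius} proves that the iterates are bounded. With piecewise affine and ridge terms it also bounds the radius of the limiting neighborhood \emph{linearly} in $c$, with a constant that does not depend on the weights of these terms. Section~\ref{sec:examples} shows that the order is optimal.
\item[(c)] Theorem~\ref{thm:converse} is a converse. A convex Lipschitz term is faithful if and only if DSPG handles it uniformly over quadratic smooth parts. An unfaithful piecewise affine term, combined with faithful ones, gives a single objective on which DSPG fails for all small $c$.
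\end{enumerate}
Our treatment of clocks and delays follows \cite{borkar,bm,rrk23}, and we claim no novelty for it. We include its short proof so that the paper is self-contained.

\section{THE PROBLEM SETUP}

There are $d$ agents. Agent $i$ controls the coordinate $x(i)$ of $x\in\R^d$ and can sample its cost
\begin{equation}\label{eq:cost}
F_i=f_i+P,\qquad P=\sum_{k=1}^m P_k .
\end{equation}
The private terms $f_i$ and the shared terms $P_k$ are locally Lipschitz functions on $\R^d$. We allow $m=0$, so this form is no restriction. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\sigma_K(v)=\max_{p\in K}\ip pv$ for a compact set $K$.

The Clarke subdifferential $\partial F(x)$ of a locally Lipschitz function $F$ is the compact convex set determined by
\[
\sigma_{\partial F(x)}(v)=\limsup_{x'\to x,\ s\downarrow0}\frac{F(x'+sv)-F(x')}{s}.
\]
It is locally bounded and upper semicontinuous in $x$. It equals $\{\nabla F(x)\}$ if $F$ is $C^1$ near $x$, and it is the usual subdifferential if $F$ is convex \cite{clarke}. Let $\partial_iF(x)$ be its projection on the $i$th axis, and put
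\[
H(x)=\partial_1f_1(x)\times\dots\times\partial_df_d(x)+\sum_{k=1}^m\partial P_k(x).
\]
The goal of the agents is to
\begin{equation}\label{eq:goal}
\text{find } x^* \text{ such that } 0\in H(x^*).
\end{equation}
If $m=0$ and the $f_i$ are $C^1$, then $H$ reduces to the vector field
\[
G=\bigl(\partial f_1/\partial x(1),\dots,\partial f_d/\partial x(d)\bigr)
\]
of \cite{dspg}, which vanishes at every common minimizer of the $F_i$. If all $f_i$ equal one convex $C^1$ function $f$ and the $P_k$ are convex, then \eqref{eq:goal} says that $x^*$ minimizes $f+P$.

\section{DSPG: THE ALGORITHM}

At time $n$ a non-empty set $Y_n$ of agents is active. Let $\nu(n,i)$ count the updates of agent $i$ before time $n$. Its step-size is $\alpha_n(i)=\gamma_{\nu(n,i)}I(i\in Y_n)$. Its view of the system is
\[
x_n^i=\bigl(x_{n-\tau_{1i}(n)}(1),\dots,x_{n-\tau_{di}(n)}(d)\bigr),
\]
where $0\le\tau_{ji}(n)\le n$ are the delays. Starting from a fixed $x_0$, DSPG performs the update
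\begin{equation}\label{eq:dspg}
x_{n+1}(i)=x_n(i)-\alpha_n(i)\left[\frac{F_i(x_n^i+c\Delta_n^i)-F_i(x_n^i-c\Delta_n^i)}{2c\,\Delta_n^i(i)}+\xi_{n+1}(i)\right].
\end{equation}
Here $x_n$, $Y_n$ and $\tau_{ji}(n)$ are adapted to a filtration $(\mathcal F_n)$, and $\Delta_n^i$, $\xi_{n+1}$ are $\mathcal F_{n+1}$-measurable. Given $\mathcal F_n$, each $\Delta_n^i$ is uniform on $\{-1,1\}^d$. The term $\xi_{n+1}$ is measurement noise, which is zero in \cite{dspg}.

\subsection{The Bias of the Estimator at a Kink}

Let $\Delta$ be uniform on $\{-1,1\}^d$, and define
\[
D^cF(x)=\frac1c\,\E\bigl[\Delta\,F(x+c\Delta)\bigr],\qquad h^c=\bigl(D_1^cF_1,\dots,D_d^cF_d\bigr),
\]
where $D_i^c$ is the $i$th component of $D^c$. By symmetry of $\Delta$, the bracket in \eqref{eq:dspg} has conditional mean $h_i^c(x_n^i)$. The map $h^c$ is locally Lipschitz. Since $D_i^c$ annihilates functions that do not depend on $x(i)$, agent $i$ may omit such terms $P_k$ from its cost without affecting any of our results.

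Two identities are basic. For the first, let
\[
\mathcal V=\{\pm e_i\}\cup\{\pm e_i\pm e_j: i\ne j\}.
\]
Fix $v\in\mathcal V$, and let $W$ be $\Delta$ with the coordinates in the support of $v$ set to zero. Then $\ip v\Delta=0$ unless $\Delta=W\pm v$. Given $W$, each of these two cases has probability $1/(2\|v\|^2)$, and in them $\ip v\Delta=\pm\|v\|^2$. Therefore
\begin{equation}\label{eq:pair}
\ip v{D^cF(x)}=\E\,\frac{F(x+cW+cv)-F(x+cW-cv)}{2c}\qquad(v\in\mathcal V).
\end{equation}
In particular, $|D_i^cF(x)|$ is at most the Lipschitz constant of $F$ on the cube $x+[-c,c]^d$. It also follows that
\begin{equation}\label{eq:pairlim}
\limsup_{x'\to x,\ c\downarrow0}\ip v{D^cF(x')}\le\sigma_{\partial F(x)}(v)\qquad(v\in\mathcal V).
\end{equation}

For the second identity, let $Z^i$ be $\Delta$ with its $i$th coordinate replaced by an independent variable $U$, uniform on $[-1,1]$. Apply the fundamental theorem of calculus to \eqref{eq:pair} with $v=e_i$. This gives
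\begin{equation}\label{eq:edge}
D_i^cF(x)=\E\,\frac{\partial F}{\partial x(i)}(x+cZ^i).
\end{equation}
The components of $D^cF$ are thus averages over \emph{different} distributions. For smooth $F$ the difference disappears as $c\downarrow0$. At a kink it need not.

\begin{definition}\label{def:faithful}
A locally Lipschitz function $P$ is \emph{faithful at $x$} if every limit point of $D^cP(x')$, as $x'\to x$ and $c\downarrow0$, belongs to $\partial P(x)$. It is \emph{faithful} if this holds at every $x$.
\end{definition}

Faithfulness is preserved by translations, by positive multiples and by adding variables on which $P$ does not depend. A sum of faithful convex functions is faithful, because their subdifferentials add.

Call a non-zero vector \emph{ternary} if its entries lie in $\{-1,0,1\}$. A \emph{ternary ridge function} has the form $\phi(\ip ax)$, with $a$ ternary and $\phi$ locally Lipschitz. For ternary $a$, the variables $\ip a{Z^i}$ with $a(i)\ne0$ all have the law of a variable $S_a$, the sum of $U$ and $\|a\|_1-1$ independent signs. This law is carried by $[-\|a\|_1,\|a\|_1]$ and has a positive density there. By \eqref{eq:edge},
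\begin{equation}\label{eq:ridge}
D^c[\phi(\ip a\cdot)](x)=a\,\E\,\phi'(\ip ax+cS_a).
\end{equation}
Finally, call a set \emph{pairwise} if it is an intersection of half-spaces $\{p:\ip vp\le b\}$ with $v\in\mathcal V$.

\begin{proposition}\label{prop:examples}
The following functions are faithful.
\begin{enumerate}
\item[(a)] Every locally Lipschitz $P$ whose subdifferentials are all pairwise. This includes $C^1$ functions, ternary ridge functions, and $\sigma_K$ for every pairwise polytope $K$.
\item[(b)] $P(x)=\|Ax-b\|$, where the rows of $A$ are ternary and have disjoint supports of equal size.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\partial P(x)$ is pairwise, then $P$ is faithful at $x$ by \eqref{eq:pairlim}. Points are pairwise. A segment $[\beta_1,\beta_2]\,a$ with $a$ ternary is pairwise too. Indeed, it is described by $p(i)=0$ off the support of $a$, together with $a(i)p(i)=a(j)p(j)\in[\beta_1,\beta_2]$ on the support. The subdifferentials of $\sigma_K$ are faces of $K$. These are obtained by turning some defining inequalities into equalities, so they are pairwise.

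(b) Let $s$ be the size of the supports, so that $AA^T=sI$. After a translation, $b=0$. Where $Ax\ne0$ the function is locally $C^1$. Where $Ax=0$, its subdifferential is the set of vectors in the row space of $A$ with norm at most $\sqrt s$. We show that $q=D^cP(x)$ lies in this set for all $x$ and $c$.

For a row $a$, the signs $a(i)\Delta(i)$ on its support enter $A\Delta$ symmetrically, so $a(i)q(i)$ is constant on that support. Off the supports, $q(i)=0$. Hence $q$ is in the row space. Next, $q=\E[\Delta\,\omega]$, where $\omega=(P(x+c\Delta)-P(x-c\Delta))/(2c)$. If $Ax=0$, then $\omega=0$. Otherwise
\[
|\omega|=\frac{2\,|\ip{Ax}{A\Delta}|}{\|Ax+cA\Delta\|+\|Ax-cA\Delta\|}\le\frac{|\ip{A^TAx}{\Delta}|}{\|Ax\|}.
\]
Bessel's inequality gives $\|q\|^2\le\E\,\omega^2\le\|A^TAx\|^2/\|Ax\|^2=s$.
\end{proof}

Part (a) covers $|x(i)|$, $|x(i)-x(j)|$, $(\sum_{i\in J}x(i)-b)^+$ and $\max\{0,x(i),x(j)\}$. By linear programming duality it also covers the least cost of shipping supplies $x(i)$ to or from a depot in an uncapacitated network, whenever this cost is finite for all $x$. Part (b) covers the Euclidean norm of a block of variables and the distance between two disjoint blocks.

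We now turn to an exact test. For a compact convex set $K$, put
\[
g_K(y)=\E\bigl[\Delta\,\sigma_K(y+\Delta)\bigr].
\]
By a \emph{convex piecewise affine} function we mean a maximum of finitely many affine functions.

\begin{proposition}\label{prop:test}
Every faithful convex function $P$ satisfies
\begin{equation}\label{eq:test}
g_K(y)\in K\quad\text{for all } y\in\R^d \text{ and all } K=\partial P(x),\ x\in\R^d .
\end{equation}
Conversely, let $P$ be convex piecewise affine and satisfy \eqref{eq:test}. Then there are $\lambda,c_P>0$ such that, for all $x$ and all $c\le c_P$,
\begin{equation}\label{eq:near}
D^cP(x)\in\partial P(x')\quad\text{for some } x' \text{ with } \|x'-x\|_\infty\le\lambda c .
\end{equation}
In particular, $P$ is faithful.
\end{proposition}

\begin{proof}
Let $K=\partial P(x)$. The directional derivative of $P$ at $x$ is $\sigma_K$, so as $c\downarrow0$,
\[
D^cP(x+cy)=\E\Bigl[\Delta\,\frac{P(x+c(y+\Delta))-P(x)}{c}\Bigr]\longrightarrow g_K(y).
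\]
This proves the first claim.

For the converse, write $P=\max_j\ell_j$, where $\ell_j$ is affine with gradient $p_j$. Let $J$ be the set of pieces that attain the maximum somewhere in the cube $x+[-c,c]^d$. Define
\[
\Psi_J(y)=\max_{l\in J}\,\max_j\,\bigl(\ell_j(y)-\ell_l(y)\bigr)\ge0 .
\]
Then $\Psi_J(x)\le c\max_{j,l}\|p_j-p_l\|_1$. A convex piecewise affine function that is bounded below attains its minimum, and there are finitely many sets $J$. Hence there is $c_P>0$, independent of $x$, such that $c\le c_P$ forces $\min\Psi_J=0$.

Hoffman's lemma \cite{hoffman} states that the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant of the system times the largest violation. It gives $x'$ with $\Psi_J(x')=0$ and $\|x'-x\|_\infty\le\lambda c$, where $\lambda$ depends only on $P$. Every piece in $J$ attains the maximum at $x'$. So, with $K=\partial P(x')$, we have $P(y)=P(x')+\sigma_K(y-x')$ on the cube. Thus $D^cP(x)=g_K((x-x')/c)\in K$, which is \eqref{eq:near}. Faithfulness follows because $\partial P$ has a closed graph.
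\end{proof}

A convex piecewise affine function has finitely many subdifferentials $K$. Each is a polytope, and $g_K$ is affine on each of finitely many polyhedra. So \eqref{eq:test} can be checked by finitely many linear programs. For two standard families the answer is explicit. The second family consists of the Lov\'asz extensions of submodular set functions \cite{lovasz}.

\begin{proposition}\label{prop:class}
\begin{enumerate}
\item[(a)] Let $P(x)=\sum_k\phi_k(\ip{a_k}x)$ be a finite sum, where the $a_k$ are non-zero and pairwise non-parallel and the $\phi_k:\R\to\R$ are convex. Then $P$ is faithful if and only if $a_k$ is a multiple of a ternary vector whenever $\phi_k$ has a kink.
\item[(b)] Let $P(x)=\sum_{J\ne\emptyset}\beta_J\min_{i\in J}x(i)$ be convex, where $J$ runs over subsets of $\{1,\dots,d\}$. Then $P$ is faithful if and only if it is a linear function plus a weighted total variation $\sum_{i<j}w_{ij}|x(i)-x(j)|$ with $w_{ij}\ge0$.
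\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, sufficiency follows from Proposition~\ref{prop:examples}(a).

(a) Suppose $\phi_k$ has a kink at $s$. Each $\phi_l$ has countably many kinks. Hence the hyperplane $\ip{a_k}x=s$ contains a point $x$ at which all the other terms are differentiable. There $K=\partial P(x)$ is a segment from some $p$ to $p+a$, with $a$ a positive multiple of $a_k$. So $\sigma_K(y)=\ip py+\ip ay^+$, and by \eqref{eq:edge},
\[
g_K(y)(i)=p(i)+a(i)\,\PP\bigl(\ip ay+\ip a{Z^i}>0\bigr).
\]
By \eqref{eq:test}, the variables $\ip a{Z^i}$ with $a(i)\ne0$ all have the same law. Their variances are $\|a\|^2-\frac23a(i)^2$. Hence the non-zero entries of $a$ have the same modulus.

(b) Suppose $\beta_T\ne0$ for some $T$ with $|T|\ge3$, and take such a $T$ that is minimal under inclusion. Let $v$ be the indicator vector of $T$. Near the point $v$, the terms with $J\not\subset T$ do not depend on the coordinates in $T$. So $s\mapsto P(sv)$ is affine near $s=1$, and every $p\in\partial P(v)$ satisfies $\ip vp=\sum_{J\subset T}\beta_J$. On the other hand, for $c<1/2$,
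\[
\ip v{D^cP(v)}=\sum_{J\subset T}\beta_J\,\E\Bigl[\Bigl(\sum_{i\in J}\Delta(i)\Bigr)\min_{i\in J}\Delta(i)\Bigr]=\sum_{J\subset T}\beta_J\,|J|\,2^{1-|J|}.
\]
The factor $|J|2^{1-|J|}$ equals $1$ for $|J|\le2$ and is less than $1$ for $|J|\ge3$. By minimality of $T$, the two sums differ by $\beta_T(1-|T|2^{1-|T|})\ne0$. Hence $P$ is not faithful. A faithful $P$ therefore has only terms with $|J|\le2$. It has the stated form with $w_{ij}=-\beta_{\{i,j\}}/2$, and convexity forces $w_{ij}\ge0$.
\end{proof}

\section{ANALYZING DSPG}

We use the o.d.e.\ method in two stages. For fixed $c$, the iterates follow
\begin{equation}\label{eq:ode}
\dot z_t=-h^c(z_t).
\end{equation}
We then locate the \emph{entire} solutions of \eqref{eq:ode}, meaning those defined for all $t\in\R$, that are bounded. Continuous time is written as a subscript. The following fact, proved by integrating from $-\infty$, is used repeatedly. If $V:\R\to\R$ is bounded and locally Lipschitz and $\theta>0$, then
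\begin{equation}\label{eq:compare}
\dot V\le-\theta(V-\beta)\ \text{ a.e.}\quad\Longrightarrow\quad V\le\beta .
\end{equation}

\subsection{Assumptions}

Put $\bar\alpha_n=\frac1d\sum_i\alpha_n(i)$ and $t_n=\sum_{k<n}\bar\alpha_k$.
\begin{itemize}
\item[\bf(A1)] The $f_i$ are locally Lipschitz and the $P_k$ are faithful.
\item[\bf(A2)] $\gamma_n>0$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.
\item[\bf(A3)] $\E[\xi_{n+1}\mid\mathcal F_n]=0$, and $\E[\|\xi_{n+1}\|^2\mid\mathcal F_n]$ is bounded by a constant.
\item[\bf(A4)] The point $x^*$ is globally asymptotically stable for $\dot z_t\in-H(z_t)$. That is, it is Lyapunov stable and every solution on $[0,\infty)$ converges to it.
\item[\bf(A5)] Almost surely, for all $i,j$ and all $T>0$, as $n\to\infty$,
\[
\text{(i)}\ \max_{l:\ 0\le t_l-t_n\le T}\Bigl|\sum_{k=n}^{l-1}\bigl(\alpha_k(i)-\bar\alpha_k\bigr)\Bigr|\to0,\qquad
\text{(ii)}\ t_n-t_{n-\tau_{ji}(n)}\to0 .
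\]
\end{itemize}

Condition (A5)(i) says that the clocks are balanced. The proof in \cite{dspg} takes this property from a theorem of Borkar \cite{borkar}. We list it explicitly because that theorem has hypotheses of its own. It holds for synchronous updates. It also holds if $\gamma_n=\gamma/(n+1)$ and each $\nu(n,i)/n$ has a positive limit, since then $\sum_{k=n}^{l-1}\alpha_k(i)=\gamma\log(l/n)+o(1)$ uniformly in $l\ge n$.

Condition (A5)(ii) is the delay condition of \cite{rrk23}. In the setting of \cite{dspg}, $\bar\alpha_n=O(n^{-\eta})$ with $\eta>1/2$, and the delays are dominated by a square-integrable variable. The Borel--Cantelli lemma then gives $\tau_{ji}(n)\le\sqrt n$ eventually, and (A5)(ii) follows.

The next proposition disposes of the noise, the delays and the clocks. Part (b) is in the spirit of \cite{bm}, and the idea of normalizing by a running maximum is from \cite{rrk23}.

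\begin{proposition}\label{prop:track}
Fix $c>0$. Let the $F_i$ be locally Lipschitz, and assume (A2), (A3) and (A5).
\begin{enumerate}
\item[(a)] Almost surely on $\{\sup_n\|x_n\|<\infty\}$, every limit point of $(x_n)$ equals $z_0$ for an entire solution $z$ of \eqref{eq:ode} with $\sup_t\|z_t\|\le\limsup_n\|x_n\|$.
\item[(b)] Suppose $h^c$ is globally Lipschitz, and there are $C,\mu_0>0$ such that, for all $x$, $i$ and $\Delta$,
\[
|F_i(x+c\Delta)-F_i(x-c\Delta)|\le C(1+\|x\|),\qquad \ip{h^c(x)}x\ge\mu_0\|x\|^2-C .
\]
Then $\sup_n\|x_n\|<\infty$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $h=h^c$, and write the bracket in \eqref{eq:dspg} as $h_i(x_n^i)+M_{n+1}(i)$. Let $R_n=1+\max_{k\le n}\|x_k\|$, so that $\|x_n^i\|\le\sqrt d\,R_n$. We work on the event $\{\sup_n\|x_n\|<\infty\}$ in case (a), and on the whole space in case (b). In both cases $h$ is Lipschitz on the set of all $x_n$ and $x_n^i$. Moreover, $h(x_n)$ and $h(x_n^i)$ are $O(R_n)$, and $\E[M_{n+1}(i)^2\mid\mathcal F_n]=O(R_n^2)$. The constants here and below may depend on the sample path.

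We have $\sum_n\alpha_n(i)^2\le\sum_n\gamma_n^2$, so $\bar\alpha_n\to0$. Some agent is updated infinitely often, so $t_n\to\infty$. The series $\sum_n\alpha_n(i)M_{n+1}(i)/R_n$ converges almost surely, because its terms are martingale differences with summable conditional variances. Since $R_n$ is non-decreasing, summation by parts gives $\epsilon_n\downarrow0$ such that
\[
\Bigl|\sum_{k=n}^{l-1}\alpha_k(i)M_{k+1}(i)\Bigr|\le\epsilon_nR_l\qquad(l\ge n).
\]
Consequently
\begin{equation}\label{eq:incr}
\|x_l-x_n\|\le C_1R_l\,(t_l-t_n+\epsilon_n)\qquad(l\ge n).
\end{equation}
By (A5)(ii), $n-\tau_{ji}(n)\to\infty$. Together with \eqref{eq:incr}, (A5)(ii) then gives $\|x_n^i-x_n\|=o(R_n)$.

Fix $T>0$ and $\eta>0$, and let $0\le t_l-t_n\le T$. For large $n$, we can split $\{n,\dots,l-1\}$ into at most $T/\eta+1$ consecutive blocks, on each of which $\sum\bar\alpha_k\le2\eta$. Consider
\[
\sum_{k=n}^{l-1}\bigl(\alpha_k(i)-\bar\alpha_k\bigr)h_i(x_k).
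\]
Replace each $h_i(x_k)$ by its value at the start of the block. By \eqref{eq:incr}, the sum changes by at most $C_2T(\eta+\epsilon_n)R_l$. By (A5)(i), the new sum is $o(R_l)$. Since $\eta$ is arbitrary, the original sum is $o(R_l)$. Combining this with the estimates for the noise and the delays, we get
\begin{equation}\label{eq:euler}
x_l=x_n-\sum_{k=n}^{l-1}\bar\alpha_kh(x_k)+o(R_l)
\end{equation}
as $n\to\infty$, uniformly over $0\le t_l-t_n\le T$. Let $\bar x_t=x_n$ for $t\in[t_n,t_{n+1})$. The sum in \eqref{eq:euler} equals $\int_{t_n}^{t_l}h(\bar x_s)\,ds$.

(a) Let $x_n$ converge along a subsequence. By \eqref{eq:euler}, on compact intervals the function $t\mapsto\bar x_{t_n+t}$ is within $o(1)$ of $t\mapsto x_n-\int_0^th(\bar x_{t_n+s})\,ds$. The latter functions are equi-Lipschitz. By the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly on $\R$. The limit is the required solution.

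(b) Suppose $R_n\to\infty$. Let $l\to\infty$ through indices with $R_l=1+\|x_l\|$, and let $n$ be the largest index with $t_l-t_n\ge1$. Then $n\to\infty$ and $t_l-t_n\to1$. Let $z$ solve \eqref{eq:ode} with $z_{t_n}=x_n$. By \eqref{eq:euler} and Gronwall's inequality, $\|x_l-z_{t_l}\|=o(R_l)$. By hypothesis, $\|z_{t_l}\|^2\le e^{-2\mu_0}\|x_n\|^2+C/\mu_0$. Hence $R_l\le e^{-\mu_0}R_l+o(R_l)$, a contradiction.
\end{proof}

\subsection{Convergence Theorems}

\begin{theorem}\label{thm:main}
Assume (A1)--(A5). For all $R,\epsilon>0$ there is $c_0>0$, depending only on $R$, $\epsilon$ and the costs, such that for every $c\le c_0$,
\[
\limsup_{n\to\infty}\|x_n-x^*\|\le\epsilon\quad\text{almost surely on the event }\Bigl\{\limsup_{n\to\infty}\|x_n\|\le R\Bigr\}.
\]
\end{theorem}

The case $m=0$ with $f_i\in C^1$ is the theorem of \cite{dspg}, with its boundedness assumption expressed through $R$. Given the results of Section~3.1, the proof is a perturbation argument of the kind used in \cite{bhs,spsac}.

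\begin{proof}
Apply \eqref{eq:pairlim} with $v=\pm e_i$ to $f_i$, and Definition~\ref{def:faithful} to each $P_k$. This shows that
\begin{equation}\label{eq:graph}
\operatorname{dist}\bigl(h^c(x'),H(x)\bigr)\to0\qquad\text{as } x'\to x,\ c\downarrow0 .
\end{equation}
By Proposition~\ref{prop:track}(a), it suffices to prove that for small $c$, every entire solution of \eqref{eq:ode} in the ball of radius $R$ satisfies $\|z_0-x^*\|\le\epsilon$. Suppose that this fails for solutions $z^l$ with parameters $c_l\to0$.

The $z^l$ are equi-Lipschitz. Along a subsequence, $z^l\to z$ locally uniformly, and $\dot z^l\to\dot z$ weakly in $L^2$ on compact intervals. By \eqref{eq:graph}, $\operatorname{dist}(\dot z^l_t,-H(z_t))\to0$ for each $t$. The sets $H(z_t)$ are closed and convex, so Mazur's lemma gives $\dot z_t\in-H(z_t)$ a.e. Also $\|z_0-x^*\|\ge\epsilon$.

Since $H$ is upper semicontinuous, the same argument applies to the shifts $t\mapsto z_{t-l}$. A subsequence of them converges locally uniformly to a solution of the inclusion, and this solution tends to $x^*$ by (A4). Hence $z$ comes arbitrarily close to $x^*$ at negative times. Lyapunov stability now gives $z_0=x^*$, a contradiction.
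\end{proof}

Next we remove the boundedness condition and estimate the radius. We use the following hypothesis on the private terms.
\begin{itemize}
\item[\bf(B)] Each $f_i$ has a Lipschitz gradient. The field $G$ is $L$-Lipschitz and satisfies $\ip{G(x)-G(y)}{x-y}\ge\mu\|x-y\|^2$ for some $\mu>0$.
\end{itemize}
If (B) holds and the $P_k$ are convex, then $H=G+\partial P$ is maximal monotone and strongly monotone. So \eqref{eq:goal} has a unique solution, and (A4) holds.

Using $\|x-x^*\|^2$ as a Lyapunov function together with \eqref{eq:near} gives only a radius of order $\sqrt c$. We shall use instead the distance to a small convex body adapted to the kinks. Bodies of this kind, and their construction by intersecting cylinders, come from the theory of the Skorokhod problem; see Dupuis and Ishii \cite{di}.

\begin{lemma}\label{lem:body}
Let $\mathcal A\subset\R^d\setminus\{0\}$ be finite and let $\lambda>0$. There is a compact convex set $B\ni0$ with the following property. If $\zeta$ is an outer normal to $B$ at $w\in B$ and $a\in\mathcal A$, then
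\[
\ip\zeta a<0\quad\Longrightarrow\quad\ip wa\le-\lambda\|a\|_1 .
\]
\end{lemma}

\begin{proof}
We may assume that $\mathcal A$ is non-empty and consists of unit vectors. It suffices to obtain $\ip wa\le-1$ and then to dilate $B$ by $\lambda\sqrt d$.

Let $\mathcal E$ consist of $\R^d$ and all intersections of hyperplanes $a^\perp$ with $a\in\mathcal A$. Write $\Pi_E$ for the orthogonal projection on $E$. Let $\theta$ be the least non-zero value of $\|\Pi_Ea\|$ over $E\in\mathcal E$ and $a\in\mathcal A$. Define $\rho_d=0$ and $\rho_{k-1}=\bigl(\rho_k^2+(1+\rho_k)^2/\theta^2\bigr)^{1/2}$, and put
\[
B=\bigl\{w:\ \|\Pi_Ew\|^2\le\rho_0^2-\rho_{\dim E}^2\ \text{ for all } E\in\mathcal E\bigr\}.
\]
The origin satisfies strictly every constraint with $E\ne\{0\}$. Hence $\zeta$ is a non-negative combination of vectors $\Pi_Ew$ whose constraints are active at $w$. If $\ip\zeta a<0$, one of them has $\ip{\Pi_Ew}a<0$. Let $k=\dim E$. The subspace $E'=E\cap a^\perp$ belongs to $\mathcal E$ and has dimension $k-1$. Thus
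\[
\ip{\Pi_Ew}a^2=\|\Pi_Ea\|^2\bigl(\|\Pi_Ew\|^2-\|\Pi_{E'}w\|^2\bigr)\ge\theta^2(\rho_{k-1}^2-\rho_k^2)=(1+\rho_k)^2 .
\]
Also $\|w-\Pi_Ew\|^2=\|w\|^2-\|\Pi_Ew\|^2\le\rho_k^2$. So $\ip wa\le-(1+\rho_k)+\rho_k=-1$.
\end{proof}

\begin{theorem}\label{thm:radius}
Assume (A2), (A3), (A5) and (B), and let the $P_k$ be convex, Lipschitz and faithful.
\begin{enumerate}
\item[(a)] For every $c>0$ the iterates are almost surely bounded. For every $\epsilon>0$ and all small $c$, $\limsup_n\|x_n-x^*\|\le\epsilon$ almost surely.
\item[(b)] Suppose in addition that each $P_k$ is piecewise affine or is a ternary ridge function $\phi_k(\ip{a_k}x)$. Then there are $\chi<\infty$ and $c_0>0$ such that, for every $c\le c_0$,
\begin{equation}\label{eq:radius}
\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{2L}{\mu}\bigl(\sqrt d+\chi\bigr)\,c\quad\text{almost surely.}
\end{equation}
The constants $\chi$ and $c_0$ do not depend on the $f_i$ or the $\phi_k$, and they do not change when the $P_k$ are multiplied by positive weights. If all $P_k$ are ternary ridge functions, then \eqref{eq:radius} holds for every $c>0$. If moreover all $a_k$ are coordinate vectors, one may take $\chi=\sqrt d$.
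\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:edge},
\[
h^c=G+e+\sum_kD^cP_k,\qquad e_i(x)=\E\,G_i(x+cZ^i)-G_i(x).
\]
We have $\|\E\,G(x+c\Delta)-G(x)\|\le Lc\sqrt d$. Also, for each $i$,
\[
|\E\,G_i(x+cZ^i)-\E\,G_i(x+c\Delta)|\le Lc\,\E|U-\Delta(i)|=Lc .
\]
Hence $\|e(x)\|\le2Lc\sqrt d$.

(a) The map $h^c$ is globally Lipschitz and $h^c-G$ is bounded. With (B), this verifies the hypotheses of Proposition~\ref{prop:track}(b) for $\mu_0=\mu/2$. The bound on $h^c-G$ is uniform in $c\le1$. Applying \eqref{eq:compare} to $\|z_t\|^2$, we see that all bounded entire solutions with $c\le1$ lie in one ball. By Proposition~\ref{prop:track}(a), so do the limit points of the iterates. Theorem~\ref{thm:main} now applies on an event of probability one.

(b) Each $P_k$ satisfies \eqref{eq:near}. For piecewise affine terms this is Proposition~\ref{prop:test}. For a ridge term, monotonicity of $\phi_k'$ shows that the expectation in \eqref{eq:ridge} belongs to $\partial\phi_k(\ip{a_k}x+s)$ for some $|s|\le c\|a_k\|_1$. So \eqref{eq:near} holds for every $c$, with $x'=x+sa_k/\|a_k\|_1$ and $\lambda=1$. Choose $\lambda$ and $c_0$ that work for all terms.

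Let $\mathcal A$ consist of the vectors $\pm a_k$ of the ridge terms and, for each piecewise affine term, the non-zero differences of the gradients of its pieces. Take $B$ from Lemma~\ref{lem:body}, and let $\chi=\max_{w\in B}\|w\|$. Property \eqref{eq:near} and the directions in $\mathcal A$ are unaffected by positive weights, so $\chi$ and $c_0$ have the stated independence. If $\mathcal A\subset\{\pm e_i\}$ and $\lambda=1$, then $B=[-1,1]^d$ has the property of the lemma.

Write $0=G(x^*)+\sum_kp_k^*$ with $p_k^*\in\partial P_k(x^*)$. Given $x$, let $w$ be the point of $cB$ nearest to $x-x^*$. Then $\zeta=x-x^*-w$ is an outer normal to $cB$ at $w$. We claim that
\begin{equation}\label{eq:sign}
\ip\zeta{D^cP_k(x)-p_k^*}\ge0\quad\text{for every } k .
\end{equation}
Take $x'$ from \eqref{eq:near}. The vector $D^cP_k(x)-p_k^*$ is a non-negative combination of vectors $a\in\mathcal A$ with $\ip a{x'-x^*}\ge0$. For a ridge term this is the monotonicity of $\partial\phi_k$. For a piecewise affine term, the vector is a convex combination of differences $p-\tilde p$, where $p$ and $\tilde p$ are gradients of pieces active at $x'$ and $x^*$ respectively, and monotonicity applies to each difference. Each such $a$ satisfies $\ip a{x-x^*}\ge-\lambda c\|a\|_1$. If $\ip\zeta a<0$, Lemma~\ref{lem:body} would give
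\[
\ip a{x-x^*}<\ip aw\le-\lambda c\|a\|_1,
\]
a contradiction. This proves \eqref{eq:sign}.

Inserting the point $x^*+w$ and using (B), we obtain
\[
\ip\zeta{G(x)-G(x^*)}\ge\mu\|\zeta\|^2-L\chi c\,\|\zeta\| .
\]
With $\beta=Lc(\chi+2\sqrt d)$, it follows that
\[
\ip\zeta{h^c(x)}\ge\mu\|\zeta\|^2-\beta\|\zeta\|\ge\frac\mu2\Bigl(\|\zeta\|^2-\frac{\beta^2}{\mu^2}\Bigr).
\]
The function $V(x)=\operatorname{dist}(x-x^*,cB)^2=\|\zeta\|^2$ is $C^1$ with gradient $2\zeta$. Along \eqref{eq:ode} it therefore satisfies $\dot V\le-\mu(V-\beta^2/\mu^2)$. By \eqref{eq:compare}, every bounded entire solution stays within $\beta/\mu+\chi c$ of $x^*$. Since $\mu\le L$, part (a) and Proposition~\ref{prop:track}(a) give \eqref{eq:radius}.
\end{proof}

\subsection{Faithfulness Is Necessary}

An unfaithful term can create spurious zeros of $h^c$. This alone does not make DSPG fail, since the random perturbations may drive the iterates away from an unstable zero. We therefore construct regions that trap the iterates. A run of DSPG is called \emph{ideal} if all agents share one cost $F$ and are always active, and there are no delays and no measurement noise.

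\begin{lemma}\label{lem:trap}
Consider an ideal run with locally Lipschitz $F$. Let $v$ be a unit vector, let $r,S>0$, and put
\[
\mathcal C=\{\hat x+y+sv:\ y\perp v,\ \|y\|\le r,\ -S\le s\le0\}.
\]
Suppose that at the points of $\mathcal C$,
\[
\ip v{h^c}>0 \text{ if } s=0,\qquad \ip v{h^c}<0 \text{ if } s=-S,\qquad \ip y{h^c}>0 \text{ if } \|y\|=r .
\]
If $x_0$ is an interior point of $\mathcal C$, then $\PP(x_n\in\mathcal C\text{ for all }n)\to1$ as $\Gamma=\sum_n\gamma_n^2\to0$.
\end{lemma}

\begin{proof}
The cylinder is the set where $\psi_1=s$, $\psi_2=-S-s$ and $\psi_3=\|y\|^2-r^2$ are non-positive. By compactness there is $\eta>0$ such that, for each $j$, we have $\psi_j(x_0)<-\eta$, and $\ip{\nabla\psi_j}{h^c}\ge0$ on $\mathcal C\cap\{\psi_j\ge-\eta\}$. Let $\Gamma\le1$. While $x_n\in\mathcal C$, we have $|\psi_j(x_{n+1})-\psi_j(x_n)|\le C\sqrt\Gamma$ and
\[
\psi_j(x_{n+1})\le\psi_j(x_n)-\gamma_n\ip{\nabla\psi_j(x_n)}{h^c(x_n)+M_{n+1}}+C\gamma_n^2,
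\]
where $M_{n+1}$ is a bounded martingale difference. Let $N^j$ be the martingale with increments $-\gamma_n\ip{\nabla\psi_j(x_n)}{M_{n+1}}$, stopped on exit from $\mathcal C$. Its second moments are $O(\Gamma)$.

At the exit time some $\psi_j$ is positive. Between the last earlier time with $\psi_j<-\eta$ and the exit, the drift terms are non-positive. So $N^j$ must rise by at least $\eta-C\sqrt\Gamma-C\Gamma$ over some interval. By Doob's inequality, this has probability $O(\Gamma)$ as $\Gamma\to0$.
\end{proof}

Let $P$ be convex and Lipschitz. Consider all common costs $f+P$ where $f$ is quadratic with Hessian $\succeq I$ and the minimizer satisfies $\|x^*\|\le R$. Let $\varrho_R(c)$ be the least number such that $\limsup_n\|x_n-x^*\|\le\varrho_R(c)$ almost surely, for all these costs and all runs satisfying (A2), (A3) and (A5).

\begin{theorem}\label{thm:converse}
Let $P:\R^d\to\R$ be convex and Lipschitz.
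\begin{enumerate}
\item[(a)] $P$ is faithful if and only if $\lim_{c\downarrow0}\varrho_R(c)=0$ for every $R>0$.
\item[(b)] Suppose $P$ is piecewise affine and not faithful. Then there are $N\ge1$, a point $x^\circ\in\R^{d+N}$, a finite sum $Q$ of convex piecewise affine ternary ridge functions on $\R^{d+N}$, and $\delta>0$ with the following property. Let $x^*$ minimize
\[
F(x)=\tfrac12\|x-x^\circ\|^2+P\bigl(x(1),\dots,x(d)\bigr)+Q(x).
\]
For every sufficiently small $c$ there is a non-empty open set of initial points, from each of which an ideal run satisfies $\inf_n\|x_n-x^*\|\ge\delta$ with probability tending to one as $\sum_n\gamma_n^2\to0$.
\end{enumerate}
\end{theorem}

If $P$ is piecewise affine and faithful, Theorem~\ref{thm:radius}(b) gives an error $O(c)$ on every objective of the form in (b). \emph{Thus the test \eqref{eq:test} decides between an error $O(c)$ on all these objectives and an error bounded away from zero on one of them.}

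\begin{proof}
Let $\Lambda$ be $\sqrt d$ times a positive Lipschitz constant of $P$. It bounds $\|D^cP\|$ and all subgradients of $P$. For quadratic $f$, \eqref{eq:edge} gives $D^cf=\nabla f$.

\smallskip\noindent\emph{Part (a), sufficiency.} The iterates are bounded by Proposition~\ref{prop:track}(b). With $p^*=-\nabla f(x^*)\in\partial P(x^*)$,
\[
\ip{h^c(x)}{x-x^*}\ge\|x-x^*\|^2-\ip{p^*-D^cP(x)}{x-x^*}.
\]
Along a bounded entire solution, $V=\|z_t-x^*\|^2$ thus satisfies $\dot V\le-V+4\Lambda^2$. So $V\le4\Lambda^2$ by \eqref{eq:compare}. Let $\omega(c)\ge0$ be the supremum of $\ip{p^*-D^cP(x)}{x-x^*}$ over $\|x^*\|\le R$, $p^*\in\partial P(x^*)$ and $\|x-x^*\|\le2\Lambda$. These triples $(x^*,p^*,x)$ form a compact set. Along any convergent sequence of triples with $c\downarrow0$, faithfulness and monotonicity of $\partial P$ make the upper limit of the inner product non-positive. Hence $\omega(c)\to0$. Now $\dot V\le-2(V-\omega(c))$, so $\varrho_R(c)\le\sqrt{\omega(c)}$.

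\smallskip\noindent\emph{Part (a), necessity.} Suppose $\hat x_l\to\hat x$, $c_l\downarrow0$ and $D^{c_l}P(\hat x_l)\to q\notin K=\partial P(\hat x)$. Choose a unit vector $v$ and a number $b$ with $\sigma_K(v)<b<\ip vq$. For large $l$, continuity gives $r_l\in(0,1/l)$ such that $\ip v{D^{c_l}P}>b$ within distance $r_l$ of $\hat x_l$. In the coordinates $x=\hat x_l+y+sv$ with $y\perp v$, put
\[
f^l(x)=\tfrac12(s-b)^2+\tfrac12\bigl(1+\Lambda/r_l\bigr)\|y\|^2 .
\]
For the cost $f^l+P$,
\[
h^{c_l}(x)=(s-b)v+(1+\Lambda/r_l)\,y+D^{c_l}P(x).
\]
Lemma~\ref{lem:trap} applies with $r=r_l$ and $S=|b|+\Lambda+1$. So some ideal run stays in $\{s\le0\}$ with positive probability.

Let $\hat x_l+y_l+s_lv$ minimize $f^l+P$. The optimality condition gives $\|y_l\|\le r_l$ and $s_l=b-\ip v{p_l}$, where $p_l$ is a subgradient of $P$ at the minimizer. In particular the minimizers lie in a ball of some radius $R$. Any limit point $(s,p)$ of $(s_l,p_l)$ satisfies $s=b-\ip vp$ and $p\in\partial P(\hat x+sv)$. If $s\le0$, then $\ip vp\le\sigma_K(v)<b$ by monotonicity, which gives $s>0$. This contradiction shows that $\liminf_l\varrho_R(c_l)\ge\liminf_ls_l>0$.

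\smallskip\noindent\emph{Part (b).} By Proposition~\ref{prop:test}, after a translation there is $y_0$ with $g_K(y_0)\notin K=\partial P(0)$. The vectors $u$ with $\ip u{g_K(y_0)}>\sigma_K(u)$ form a non-empty open cone. Choose one whose entries are even integers. Choose an even $N\ge\max\{\|u\|_\infty,\|y_0\|_\infty\}$, and signs $\varepsilon_{ij}\in\{-1,1\}$ with $\sum_{j=1}^N\varepsilon_{ij}=u(i)$. In $\R^{d+N}$ define
\[
a_i=e_i-\sum_{j=1}^N\varepsilon_{ij}e_{d+j}\quad(1\le i\le d),\qquad a_{d+j}=e_{d+j}-e_{d+j+1}\quad(1\le j<N).
\]
These vectors are ternary. They form a basis of $v^\perp$, where $v$ is the unit vector in the direction $(u,1,\dots,1)$.

Regard $P$ as a function on $\R^{d+N}$, and pad $K$ and $y_0$ with zeros. Choose $b$ and $r>0$ such that
\begin{equation}\label{eq:barrier}
\sigma_K(v)<b<\min_{\|y\|\le r}\ip v{g_K(y_0+y)} .
\end{equation}
Let $\Theta_k(s)=\PP(s+S_{a_k}>0)$ and $s_k=\ip{a_k}{y_0}$. The choice of $N$ ensures $|s_k|<\|a_k\|_1$. So the continuous non-decreasing function $\Theta_k$ is strictly increasing near $s_k$. Put $x^\circ=bv$ and
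\[
Q(x)=\kappa\sum_k\Bigl(\ip{a_k}x^+-\Theta_k(s_k)\ip{a_k}x\Bigr),
\]
with $\kappa>0$ to be chosen. At $x=c(y_0+y)+sv$ with $y\perp v$, formula \eqref{eq:ridge} gives
\[
h^c(x)=x-bv+D^cP(x)+\kappa\,q(y),\qquad q(y)=\sum_ka_k\bigl(\Theta_k(s_k+\ip{a_k}y)-\Theta_k(s_k)\bigr).
\]
Here $q(y)\perp v$. Since the $a_k$ span $v^\perp$, the function $\ip y{q(y)}$ has a positive minimum $q_0$ on the sphere $\{y\perp v:\|y\|=r\}$. Fix
\[
\kappa>r(\|y_0\|+\Lambda)/q_0,\qquad S=|b|+\Lambda+\|y_0\|+1 .
\]
These choices do not involve $c$. We check the hypotheses of Lemma~\ref{lem:trap} for the cylinder with $\hat x=cy_0$ and radius $cr$, where $c\le1$.
\begin{itemize}
\item If $\|y\|=r$, then $\ip y{h^c}\ge\kappa q_0-r(\|y_0\|+\Lambda)>0$.
\item If $s=-S$, then $\ip v{h^c}\le\|y_0\|-S+|b|+\Lambda<0$.
\item Let $s=0$. Near the origin $P=P(0)+\sigma_K$, so for small $c$ we have $\ip v{h^c}=c\ip v{y_0}-b+\ip v{g_K(y_0+y)}$. By \eqref{eq:barrier}, this is positive for small $c$.
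\end{itemize}
So the cylinder traps the iterates. It lies within $c(\|y_0\|+r)$ of the ray $\{sv:s\le0\}$. The convex function $s\mapsto F(sv)$ has right derivative $\sigma_K(v)-b<0$ at $0$. Hence $x^*$ is not on this closed ray. Take $\delta$ to be half of its distance from the ray.
\end{proof}

\section{WORKED EXAMPLES}\label{sec:examples}

In the following two examples the limit of DSPG can be computed exactly. The conclusions hold almost surely for every run satisfying (A2), (A3) and (A5).

\subsection{Ex. 1: The radius is of optimal order}

Fix $0<\mu\le L$ and let $\beta=\sqrt{L^2-\mu^2}$. For two agents take $P(x)=x(1)^+-x(1)/4$ and
\[
f_1=\frac\mu2x(1)^2+\beta x(1)x(2)+\frac{L^2}\mu x(2)^2,\qquad
f_2=\frac\mu2x(2)^2-\beta x(1)x(2)+\frac{L^2}\mu x(1)^2 .
\]
The origin minimizes both costs and solves \eqref{eq:goal}, and (B) holds with constants $\mu$ and $L$. By \eqref{eq:ridge}, $h^c$ is strongly monotone, so its zero is its only bounded entire solution. For $|x(1)|\le c$,
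\[
h^c(x)=\Bigl(\mu x(1)+\beta x(2)+\frac14+\frac{x(1)}{2c},\ \ \mu x(2)-\beta x(1)\Bigr).
\]
The zero has $x(1)=-c/(2+4cL^2/\mu)$ and $x(2)=\beta x(1)/\mu$. For even $d$, take $d/2$ copies of this system. Then
\[
\lim_{n\to\infty}\|x_n-x^*\|=\frac L\mu\sqrt{\frac d2}\;\frac{c}{2+4cL^2/\mu}.
\]
Theorem~\ref{thm:radius} gives the bound $4(L/\mu)\sqrt d\,c$ here. For small $c$, the two differ by a factor of less than $12$.

\subsection{Ex. 2: The maximum of three or more variables}

Let all agents share $F(x)=\frac12\|x\|^2+\max_ix(i)$. The minimizer is $-\one/d$, where $\one=(1,\dots,1)$. By \eqref{eq:edge},
\[
h_i^c(x)=x(i)+\PP\bigl(x(i)+cU>x(j)+c\Delta(j)\text{ for all }j\ne i\bigr).
\]
If $x(i)$ is a largest coordinate, the event occurs almost surely when $\Delta(j)=-1$ for all $j\ne i$. If $x(i)$ is a smallest coordinate, it can occur only then. The probability is thus at least $2^{1-d}$ in the first case and at most $2^{1-d}$ in the second. Apply \eqref{eq:compare} to $\max_iz_t(i)$ and to $-\min_iz_t(i)$. It follows that the only bounded entire solution is the constant $-2^{1-d}\one$. By Proposition~\ref{prop:track},
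\[
x_n\to-2^{1-d}\,\one\qquad\text{for every } c>0 .
\]
This is the minimizer exactly when $d\le2$, in agreement with Proposition~\ref{prop:class}(b). For this term, failure needs no auxiliary agents and occurs from every initial point.

\section{DSPG AND NON-SMOOTH CONSENSUS}

Suppose the agents are the vertices of a connected graph and must agree on the number
\[
s^*=\operatorname*{argmin}_{s\in\R}\ \sum_{i=1}^d\bigl(f_i(s)+\phi_i(s)\bigr).
\]
Only agent $i$ can sample $f_i+\phi_i$. Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz derivative, and each $\phi_i$ is convex and Lipschitz. As in \cite{bbj}, we enforce agreement with a total variation penalty. Agent $i$ runs DSPG on
\[
F_i(x)=f_i(x(i))+\phi_i(x(i))+\kappa\sum_{j\sim i}|x(i)-x(j)|,
\]
where the sum is over its neighbors. It needs only their delayed estimates.

Choose $p_i\in\partial(f_i+\phi_i)(s^*)$ with $\sum_ip_i=0$. On a spanning tree there is a flow with net outflow $-p_i$ at each vertex $i$ and with magnitude at most $\sum_i|p_i|$ on each edge. So $x^*=s^*\one$ solves \eqref{eq:goal} whenever $\kappa\ge\sum_i|p_i|$. All the non-differentiable terms are ternary ridge functions. Under (A2), (A3) and (A5), Theorem~\ref{thm:radius} therefore gives, for every $c>0$,
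\[
\limsup_{n\to\infty}\|x_n-s^*\one\|\le\frac{2L}\mu\bigl(\sqrt d+\chi\bigr)\,c\quad\text{almost surely.}
\]
The constant $\chi$ depends only on the graph. In particular, the agents can overestimate $\kappa$ without worsening this bound.

\section{CONCLUSIONS AND FUTURE WORK}

We extended the convergence theorem for DSPG to non-differentiable costs with faithful shared terms, and showed that for convex terms faithfulness is necessary in the two senses of Theorem~\ref{thm:converse}. For strongly monotone problems with piecewise affine and ridge terms, we proved stability and a limiting error of the optimal order $c$.

Several questions remain open. The test \eqref{eq:test} is finite but of exponential size, and we have no combinatorial description of all the functions that pass it. The constant $\chi$ from Lemma~\ref{lem:body} can be very large, and its best value on a given graph is unknown to us. We also do not know whether the auxiliary terms in Theorem~\ref{thm:converse}(b) can always be dispensed with. Finally, our results are asymptotic and give no rate in $n$.

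\end{document}
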